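\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Distributed Fair Scheduling with Optimal Service Disparity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that share one communication medium should receive service in proportion to their weights, even over short intervals. For single-hop networks, Raeis and Golestani gave a distributed algorithm under which the normalized services of two backlogged agents differ by at most $\ell_k+\ell_j+2/\alpha$. Here $\ell_k$ is the maximum packet size of agent $k$ divided by its weight, and $\alpha$ scales the backoff intervals. We remove the term $2/\alpha$. Our algorithm uses only error-free idle, success and collision feedback, and it guarantees the bound $\ell_k+\ell_j$ on every execution, for arbitrary traffic. No non-preemptive scheduler, centralized or not, can guarantee less. Under saturated traffic with packet lengths fixed in advance, the algorithm spends at most $14$ contention slots per packet in expectation, for any number of agents, apart from a logarithmic start-up cost per backlog period. For traffic that reacts to the execution, a variant guarantees $(1+\varepsilon)(\ell_k+\ell_j)$ with $O(\log(1/\varepsilon))$ expected slots per packet and the same start-up cost. We prove that this dependence on $\varepsilon$ is optimal when agents learn about each other only from slot outcomes.
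\end{abstract}

\section{Introduction}

When several agents exchange information over one medium, only one of them can send at a time, and often no coordinator is available to decide who goes next. If their messages differ in importance, each agent $k$ is given a weight $\phi_k$, and the aim is to keep the services, divided by the weights, close to each other. The standard measure of success is the largest disparity that can build up between two agents while both have packets waiting. Write $\ell_k=L_k^{max}/\phi_k$, where $L_k^{max}$ is the maximum packet size of agent $k$. A central server can keep the disparity between agents $k$ and $j$ at most $\ell_k+\ell_j$ \citep{SCFQ,SFQ}.

\citet{RG} obtained a deterministic guarantee of this kind from carrier sensing. Their main theorem states that the algorithm DSCFQ has disparity at most
\begin{equation}\label{old}
\ell_k+\ell_j+\frac{2}{\alpha},
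\end{equation}
where $\alpha$ converts normalized service into backoff slots. The last term comes from rounding the backoffs, and reducing it is expensive. Two agents that send full-size packets with $\ell_k=\ell_j=1$ need $\alpha\ge 1/\varepsilon$ to bring \eqref{old} within a factor $1+\varepsilon$ of the centralized bound. They then leave about $1/(2\varepsilon)$ slots idle per packet, or more.

We show that the last term can be removed altogether. Our algorithm, Randomized-Start Fair Queueing (RSFQ), has an accuracy parameter $\varepsilon\ge0$, and its main version is $\varepsilon=0$. The results are the following.
\begin{itemize}
\item For arbitrary traffic and on every execution, RSFQ has disparity at most $(1+\varepsilon)(\ell_k+\ell_j)$. For $\varepsilon=0$ this is $\ell_k+\ell_j$ (Theorem~\ref{fair}).
\item With real-valued packet lengths, no non-preemptive scheduler can guarantee less than $\ell_k+\ell_j$, even if it knows the traffic in advance (Theorem~\ref{opt}).
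\item The expected contention overhead per packet does not depend on the number of agents (Theorem~\ref{over}). For $\varepsilon=0$ it is at most $14$ slots, provided the packets of each backlog period are determined when the period begins, as in saturation. For $\varepsilon>0$ it is at most $14+2\log_2(1/\varepsilon)$ slots for any traffic. Both bounds assume a common upper bound on the $\ell_k$, and both carry an extra logarithmic cost per backlog period. For $\varepsilon=0$, fixed packet lengths and arbitrary arrival times, we prove a logarithmic bound per packet.
\item If agents observe only slot outcomes, $\Omega(\log(1/\varepsilon))$ slots per packet are necessary against adaptive traffic. For deterministic algorithms they are necessary even for traffic fixed in advance (Theorem~\ref{lower}).
\end{itemize}

The idea is simple. Serving packets in the exact order of their tags is costly when the tags of different agents are very close. However, adding a constant to all tags of one backlog period does not affect the disparity bound, because the constant cancels when service is measured over an interval. Each agent can therefore shift its tags by a private random amount, chosen once per backlog period. This separates the tags, and a binary search then finds the smallest one at constant amortized cost.

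\subsection{A Brief Background on Start Tags and Splitting}

Start-time Fair Queueing (SFQ) \citep{SFQ} serves the packet with the smallest start tag. Within a backlog period, each tag exceeds the previous one by the normalized length of the previous packet. A newly backlogged agent starts from the tag in service, or from its own last finish tag if that is larger. Splitting algorithms \citep{Cap,TM,BG} resolve a collision by dividing the colliding agents into groups that retry in turn. If the groups are defined by halving an interval of keys, the packets leave in the order of their keys. RSFQ combines these two known tools. It adds the random shift, together with a procedure that admits new agents without announcing the exact tag in service.

\subsection{Related Work}

\citet{SCFQ} introduced the disparity measure, proved the bound $\ell_k+\ell_j$ for Self-Clocked Fair Queueing, and showed that no packet scheduler can guarantee less than half of it. Theorem~\ref{opt} closes this factor of two. Its proof uses the same modular argument as the classical buffer bound $a+b-\gcd(a,b)$ for synchronous dataflow \citep{BML}.

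On a shared medium, \citet{DFS} choose backoffs proportional to normalized packet lengths, and \citet{PDFS} give priority to agents that have just collided. \citet{RG} add a correction for rounding and obtain \eqref{old}. Theirs is the closest work, and we know of no better deterministic guarantee from channel sensing alone. Their throughput analysis rests on a Poisson approximation, whereas ours uses no approximation. The protocol DWOP of \citet{DWOP} reproduces the exact order of a reference scheduler in fully connected networks. It does so by placing priorities in control frames that the other agents decode. In RSFQ, no agent reads another agent's frames or keeps a table of other agents.

Ordering transmissions by searching a window of keys goes back to first-come first-served splitting \citep{BG} and to window protocols for traffic with deadlines \citep{KSY}. Our overhead is essentially the size of a binary trie on randomly shifted keys. Tries on perturbed keys were studied in a different model by \citet{EKN}. Theorem~\ref{lower} uses the fooling set method of communication complexity \citep{KN}.

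\section{System Model and Problem Formulation}

We follow the queueing model of \citet{RG}. Each agent $k$ has a weight $\phi_k>0$ and a first-in first-out queue of packets with lengths in $(0,L_k^{max}]$. Packets may arrive at any time, including during a transmission. They are sent whole, one at a time. Let $w_k(t)$ be the number of bits that agent $k$ has sent by time $t$, divided by $\phi_k$. A packet in progress is counted in part. Put $w_k(t_1,t_2)=w_k(t_2)-w_k(t_1)$.

A \emph{backlog period} of an agent is the closed interval from an arrival at its empty queue to the end of the first transmission that leaves the queue empty. An arrival at the very end of a transmission prolongs the period. We write $k\in\mathcal B(t_1,t_2)$ if $[t_1,t_2]$ lies within one backlog period of $k$. The goal is to bound
\[
|w_k(t_1,t_2)-w_j(t_1,t_2)|,\qquad k,j\in\mathcal B(t_1,t_2).
\]

Time outside packet transmissions is divided into \emph{contention slots}, whose durations lie between two positive constants. In each slot, every agent either signals or stays silent. All agents then learn whether the slot was \emph{idle} (no signal), a \emph{success} (one signal) or a \emph{collision} (several signals). A packet can be sent only directly after a slot in which its sender alone signalled, and all agents notice when it ends. Adaptive DSCFQ relies on the same three outcomes.

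In a \emph{distributed algorithm}, an agent acts on its own parameters, the history of its own queue, its private random numbers and the outcomes of past slots. It does not read or time the packets of others. In RSFQ, agent $k$ needs $\phi_k$ and $L_k^{max}$, but neither an identifier nor the number of agents.

\section{Randomized-Start Fair Queueing (RSFQ)}

Fix $\varepsilon\in\{0\}\cup\{\frac12,\frac14,\frac18,\dots\}$. Let $q_k=2^{-h_k}$ be the power of two with
\begin{equation}\label{q}
2q_k\le \ell_k<4q_k .
\end{equation}
A \emph{cell} is an interval $[m2^{-h},(m+1)2^{-h})$ with integers $m,h\ge0$. Cells of length $1$ are \emph{roots}. All agents keep track of a common cell $I$, the \emph{window}, which is initially $[0,1)$. Each occurrence of $U$ below is a fresh private random number, uniform on $[0,1)$.

A backlogged agent is first a \emph{newcomer} and then a \emph{member}. A member $k$ holds a \emph{position} $S_k$ and a \emph{tag} $T_k$. To \emph{admit} a newcomer $k$ at a point $z$ is to make it a member with
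\begin{equation}\label{admit}
S_k=T_k=z+q_kU .
\end{equation}
At time $0$, all newcomers are admitted at $0$. The algorithm then starts with Step 1.

\begin{enumerate}
\item \textbf{Probe.} In the next slot, the members whose tags lie in $I$ signal.
\begin{itemize}
\item After a collision, $I$ is replaced by its left half, and Step 1 is repeated.
\item After an idle slot, $I$ is replaced by the longest cell that begins where $I$ ends. If the new window is a root $[m,m+1)$, all current newcomers are admitted at $m$. Step 1 is repeated.
\item After a success, $I$ is unchanged and Step 2 follows.
\end{itemize}
\item \textbf{Transmission.} The winner $k$ records its current tag as $T$ and sends its first packet, of length $L$. If its queue is then empty, it stops being a member. Otherwise it adds $L/\phi_k$ to $S_k$. If now $S_k>T_k$, it sets $T_k=S_k+\varepsilon q_kU$.
\item \textbf{Admission.} The agents that are newcomers at the end of the transmission are \emph{eligible}. All agents set $J=I$ and repeat the following.
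\begin{itemize}
\item In a \emph{request slot}, every eligible agent $j$ with $q_j<|J|$ signals. If the slot is idle, the repetition stops.
\item Otherwise an \emph{answer slot} follows, in which the winner signals if $T$ lies in the right half of $J$. All agents replace $J$ by the half that contains $T$.
\end{itemize}
The eligible agents are admitted at the right endpoint of the final $J$, and the algorithm returns to Step 1.
\end{enumerate}

For $\varepsilon=0$ we always have $T_k=S_k$, so an agent draws only one random number per backlog period. Step 3 ends after finitely many slots, since $|J|$ halves in each round. At its end, $T\in J$ and $|J|\le q_j$ for every eligible $j$. Hence the admission point $z$ satisfies
\begin{equation}\label{z}
T<z\le T+q_j .
\end{equation}

\section{Fairness Analysis of RSFQ}

We adapt the virtual times of \citet{RG} to the new algorithm. They are used only in the analysis.

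\begin{definition}
The \emph{network's virtual time} $v(t)$ is initially $0$. It is set to $m$ when the window moves to the root $[m,m+1)$, and to the winner's tag after each successful probe. It is constant otherwise.
\end{definition}

\begin{definition}
Let $t$ lie in a backlog period of agent $k$ that begins at time $b$, and let $\theta$ be the value that \eqref{admit} assigns in this period. The \emph{virtual time of agent $k$} is $v_k(t)=\theta+w_k(b,t)$. Its \emph{service deviation} is $\delta_k(t)=v(t)-v_k(t)$.
\end{definition}

The value $\theta$ may be drawn later than $t$. While $k$ is a member and is not transmitting, $v_k(t)=S_k$.

\begin{theorem}\label{fair}
For arbitrary arrivals and packet lengths, every execution of RSFQ satisfies
\[
|w_k(t_1,t_2)-w_j(t_1,t_2)|\le(1+\varepsilon)\left(\frac{L_k^{max}}{\phi_k}+\frac{L_j^{max}}{\phi_j}\right)
\]
for all $k,j\in\mathcal B(t_1,t_2)$. In particular, for $\varepsilon=0$ the disparity is at most $\ell_k+\ell_j$.
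\end{theorem}

The proof needs two lemmas.

\begin{lemma}\label{inv}
No member has a tag to the left of the window, and $v$ never decreases. Moreover, every member $k$ satisfies
\begin{equation}\label{invs}
S_k\le T_k\le S_k+\varepsilon q_k,\qquad v\le T_k,\qquad S_k\le v+\ell_k .
\end{equation}
\end{lemma}

\begin{proof}
A collision does not move the left end of the window, and an idle probe moves it only past a cell that holds no member's tag. A member's tag never decreases, and newcomers are admitted at or after the left end. This proves the first claim.

We prove the rest by induction over the steps. Suppose the window moves to the root $[m,m+1)$. The old value of $v$ lies in the previous root, so $v$ increases. All tags are at least $m$ by the first claim. Newcomers receive $S_k=T_k\in[v,v+q_k)$. Thus \eqref{invs} is preserved, and it holds at time $0$ for the same reason.

After a successful probe, the winner $k$ holds the smallest tag $T$, and $T$ is at least the old value of $v$. Setting $v=T$ therefore preserves \eqref{invs}. In Step 2 the position of $k$ grows by at most $\ell_k$ from a value of at most $T$, so $S_k\le v+\ell_k$ afterwards. The update of $T_k$ restores the first condition in \eqref{invs} and does not decrease $T_k$. In Step 3, an admitted agent $j$ receives $S_j=T_j\in(v,v+2q_j)$ by \eqref{z}, and $2q_j\le\ell_j$.
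\end{proof}

\begin{lemma}\label{dev}
If $t$ is an instant of a transmission, endpoints included, and agent $k$ is backlogged at $t$, then
\[
-\ell_k\le\delta_k(t)\le\varepsilon q_k .
\]
\end{lemma}

\begin{proof}
Throughout the transmission, $v$ equals the winner's recorded tag. If $k$ is the winner, then $v_k$ starts in $[v-\varepsilon q_k,v]$ and grows by at most $\ell_k$. If $k$ is another member, then $v_k=S_k\in[v-\varepsilon q_k,v+\ell_k]$ by \eqref{invs}. If $k$ is a newcomer, it has received no service in this backlog period, and it is admitted directly after this transmission. By \eqref{q} and \eqref{z}, $v_k(t)=\theta\in(v,v+\ell_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fair}]
If no transmission meets $[t_1,t_2]$, both services are zero. Otherwise let $t_1'$ and $t_2'$ be the first and last instants of $[t_1,t_2]$ that belong to a transmission. Then $w_k(t_1,t_2)=v_k(t_2')-v_k(t_1')$, since $\theta$ cancels. By Lemma~\ref{dev},
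\[
\bigl|w_k(t_1,t_2)-\bigl(v(t_2')-v(t_1')\bigr)\bigr|=|\delta_k(t_2')-\delta_k(t_1')|\le\ell_k+\varepsilon q_k\le(1+\varepsilon)\ell_k .
\]
The same holds for $j$, and the triangle inequality finishes the proof.
\end{proof}

A new algorithm is needed for this result, because DSCFQ comes arbitrarily close to its bound \eqref{old}. Take $\alpha=1$, unit weights, $L^{max}=3$ and $0<f<1$. At time $0$, give agent $k$ packets of lengths $1+f,\,3,\,2-f,\,3$, and give agent $j$ packets of lengths $1,\,3,\,2+f,\,3$. Under DSCFQ, the backoffs of an agent add up to the integer parts of its cumulative lengths. These are $1,4,6,9$ for both agents, so they collide four times. If $k$ wins the second collision and $j$ wins the fourth, then $w_k-w_j$ moves from $3+f$ to $-3-f$. The disparity $6+2f$ tends to \eqref{old} as $f\to1$.

We next show that the bound for $\varepsilon=0$ is the best possible, for every choice of weights and maximum sizes.

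\begin{theorem}\label{opt}
For all $\ell_k,\ell_j>0$ and $\eta>0$, there is a finite set of packets of agents $k$ and $j$, all queued at time $0$, with the following property. Every non-preemptive schedule of these packets has an interval with $k,j\in\mathcal B(t_1,t_2)$ and
\[
|w_k(t_1,t_2)-w_j(t_1,t_2)|>\ell_k+\ell_j-\eta .
\]
\end{theorem}

\begin{lemma}\label{walk}
Let $A$ and $B$ be coprime positive integers. Every walk of $A+B-1$ steps, each equal to $+A$ or $-B$, visits two points at distance at least $A+B-1$.
\end{lemma}

\begin{proof}
Both steps are congruent to $A$ modulo $A+B$, and $A$ is coprime to $A+B$. So the $A+B$ points of the walk, its start included, are distinct and differ by integers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{opt}]
Let $A$ be a power of two so large that $\xi=\ell_k/A$ is less than $\min\{\ell_j,\eta/3\}$. Let $B$ be the largest odd integer with $B\xi\le\ell_j$. Then $A$ and $B$ are coprime, and $B\xi>\ell_j-2\xi$. Give each agent $A+B$ packets, of normalized length $A\xi$ for $k$ and $B\xi$ for $j$. Both agents remain backlogged during the first $A+B-1$ transmissions, and each of these changes $(w_k-w_j)/\xi$ by $+A$ or $-B$. By Lemma~\ref{walk}, the disparity over some interval is at least $(A+B-1)\xi>\ell_k+\ell_j-\eta$.
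\end{proof}

\section{Throughput Analysis of RSFQ}

Agent $k$ now receives a fixed number $n_k$ of packets, and $n=\sum_kn_k$. Unless stated otherwise, the traffic is \emph{adaptive}: arrival times and lengths may depend on the past of the execution, including past random draws, but not on future draws. We condition on any randomness of the traffic itself. The traffic is \emph{committed} if the number and the lengths of the packets in each backlog period are determined when that period begins. Saturation with lengths fixed in advance is one example. Another is an agent that receives a new batch only when its queue is empty.

In this section we assume that $\ell_k\le1/2$ for all $k$. Given any common upper bound on the $\ell_k$, this is arranged by multiplying all weights by one constant. A loose bound costs little, since it affects only the numbers $h_k<\log_2(4/\ell_k)$. With a tight bound, $h_k<3+\log_2(\max_j\ell_j/\ell_k)$.

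Let $Z$ be the number of contention slots of all kinds that begin while some agent is backlogged. Let $\Lambda$ be the sum of $h_k$ over all backlog periods of all agents $k$, and let $h=\max_kh_k$. For a packet $p$, let $\nu(p)\ge1$ be its place in its backlog period.

\begin{theorem}\label{over}
Assume $\ell_k\le1/2$ for all $k$. In each of the following cases, RSFQ delivers every arriving packet with probability one.
\begin{enumerate}
\item[(a)] If $\varepsilon=0$ and the traffic is committed, then
\[
\E Z\le14n+6\,\E\Lambda .
\]
\item[(b)] If $\varepsilon>0$, then for any adaptive traffic
\[
\E Z\le\bigl(14+2\log_2(1/\varepsilon)\bigr)n+6\,\E\Lambda .
\]
\item[(c)] If $\varepsilon=0$ and each agent's sequence of packet lengths is fixed in advance, then for any adaptive arrival times
\[
\E Z\le\E\sum_p\bigl(33+4h+8\log_2\nu(p)\bigr).
\]
\end{enumerate}
\end{theorem}

The delivery claim follows from the bounds, because a packet that waits forever makes $Z$ infinite. To prove the bounds, we first reduce them to counting collisions. A \emph{collision cell} is a window at which a probe results in a collision. It contains tags of two different agents. A cell is \emph{one-sided} for a set $P$ if exactly one of its halves meets $P$.

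\begin{lemma}\label{count}
Let $P$ be a set of at most $n$ points that contains every tag used in an execution. Let $c$ be the number of collision cells, and let $u$ be the number of them that are one-sided for $P$. Then
\[
Z\le3n+2\Lambda+2c\qquad\text{and}\qquad Z\le4n+2\Lambda+2u .
\]
\end{lemma}

\begin{proof}
There are at most $n$ successful probes. Each is followed by one idle request slot and by two slots for each halving of $J$. The number of halvings is at most the largest $h_j$ among the eligible agents, and an agent is admitted only once per backlog period. So these slots number at most $2n+2\Lambda$.

The window traverses each root in depth-first order and never returns to a cell that it has left. Each window therefore receives at most one unsuccessful probe. A window that is not a root is a half of a collision cell, so there are at most $2c$ such windows.

Let $r\le n$ be the number of roots that meet $P$. Suppose some agent $k$ is backlogged when the window moves to the root $[m,m+1)$. It is then a member or becomes one, and Lemma~\ref{inv} gives $m\le T_k\le m+\ell_k+\varepsilon q_k<m+1$. Hence a root that misses $P$ receives a single probe, which begins while no agent is backlogged. Altogether,
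\[
Z\le2n+2\Lambda+r+2c .
\]
This gives the first bound. A root containing $i\ge1$ points of $P$ has exactly $i-1$ subcells in which both halves meet $P$. So $c\le n-r+u$, which gives the second bound.
\end{proof}

\begin{lemma}\label{point}
Let $P$ be a finite set, and let $x$ be uniform on an interval in $[0,\infty)$ whose length $q\le1$ is a power of two. Let $X$ count the cells of length at most $q$ that are one-sided for $P$ and whose occupied half contains $x$. Then $\E X\le2$.
\end{lemma}

\begin{proof}
Two cells of length $q$ cover the interval, so the law of $x$ is at most the sum of the uniform laws on these cells. It suffices to prove $\E X\le1$ when $x$ is uniform on one such cell. Reveal the binary digits of $x$ one at a time. At each one-sided cell, $x$ enters the empty half with probability $1/2$, and after that it meets no further one-sided cell. Hence $\Pr(X\ge i)\le2^{-i}$ for all $i\ge1$.
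\end{proof}

\begin{proof}[Proof of Theorem~\ref{over}(a) and (b)]
Order the random draws by time, breaking ties by a fixed order of the agents. Each draw \emph{produces} some tags. In case (a), it produces the tags of all packets of its backlog period. These are known once the draw is made, because the traffic is committed. In case (b), it produces the single tag that is drawn. Let $P$ be the set of all produced tags. There is at most one for each packet, and every tag in use belongs to $P$.

Let $x$ be a tag produced by a draw of agent $k$, and let $P_x$ be the set of tags produced by earlier draws. Given the history before the draw, $P_x$ is fixed and $x$ is uniform on an interval of length $\rho$. In case (a) we have $\rho=q_k$, and in case (b) we have $\rho\in\{q_k,\varepsilon q_k\}$.

Consider a collision cell $I$ that is one-sided for $P$. Its occupied half contains tags from two different draws. Let $x$ be the tag from the later draw, and assign $I$ to $x$. Then $I$ is also one-sided for $P_x$, with $x$ in the occupied half. We count the assigned cells by their length.

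\emph{Cells with $|I|\le\rho$.} By Lemma~\ref{point}, applied conditionally, each tag is assigned at most $2$ of these in expectation.

\emph{Cells with $\rho<|I|\le8q_k$.} Each tag lies in at most $3$ of these in case (a), and in at most $3+\log_2(1/\varepsilon)$ in case (b).

\emph{Cells with $|I|\ge16q_k$.} Consecutive tags of one backlog period of $k$ differ by at most $\ell_k+\varepsilon q_k<8q_k$. The empty half of $I$ has length at least $8q_k$. So all tags of the period of $x$ lie on the same side of this half as $x$, and $I$ contains the first or the last of them. This allows at most two cells of each length, and hence at most $2h_k$ cells per backlog period.

Thus $\E u\le5n+2\,\E\Lambda$ in case (a), and $\E u\le(5+\log_2(1/\varepsilon))n+2\,\E\Lambda$ in case (b). The second bound of Lemma~\ref{count} completes the proof.
\end{proof}

In case (c), the end of a backlog period may depend on later draws, so its tags are not known at admission. We therefore keep track of all tags that the period might use, with masses that decrease along the period.

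\begin{proof}[Proof of Theorem~\ref{over}(c)]
Order the backlog periods by their draws. Suppose that a period $s$ of agent $k$ begins with packet $i$. For $1\le\nu\le n_k-i+1$, its $\nu$th \emph{potential tag} $x$ is the tag that packet $i+\nu-1$ will have if the period lasts that long. Give it the mass $\pi_x=1/(2\nu(\nu+1))$. Each period has total mass less than $1/2$. Let $\mu(I)$ be the mass of all potential tags in $I$, and let $\mu_s(I)$ be the part that comes from periods before $s$. Put $q=2^{-h}$.

For a potential tag $x$ of period $s$, let $K_0(x)$ be the longest cell that contains $x$, has length at most $q$, and has $\mu_s$-mass at most $1$. It exists almost surely. Let $K_d(x)$ be its subcell of length $2^{-d}|K_0(x)|$ that contains $x$. Define
\[
F(x)=\sum_{d\ge0}\mu_s(K_d(x)).
\]
Let $G(x)$ count the pairs $(y,d)$ in which $y\in K_d(x)$ is a potential tag of an earlier period and $2^{-d}<\pi_x\pi_y$.

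Condition on the history before the draw of $s$. The possible cells $K_0(x)$ are then fixed, and they partition $[0,\infty)$ up to a finite set. If $x$ were uniform on one of them, say $K$, a given $y\in K$ would lie in $K_d(x)$ with probability $2^{-d}$. We would then have $\E F(x)=2\mu_s(K)\le2$ and $\E G(x)\le\sum_{y\in K}2\pi_x\pi_y\le2\pi_x$. The true law of $x$ is at most the sum of the uniform laws on two cells of length $q_k\ge q$, and each of these is a mixture of uniform laws on such cells $K$. Therefore
\begin{equation}\label{FG}
\E F(x)\le4,\qquad\E G(x)\le4\pi_x .
\end{equation}
We now divide the collision cells $I$ into three classes.

\emph{Class 1: $|I|>q$.} Each packet's tag lies in at most $h$ such cells.

\emph{Class 2: $|I|\le q$ and $\mu(I)>1$.} Let $m_1,\dots,m_g$ be the masses that successive periods place in $I$, up to the first period at which their sum $M$ exceeds $1$. Each $m_s$ is at most $1/2$, so
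\[
\sum_{s\le g}m_s\,\mu_s(I)=\frac12\Bigl(M^2-\sum_{s\le g}m_s^2\Bigr)\ge\frac M2\Bigl(M-\frac12\Bigr)>\frac14 .
\]
For $s\le g$ we have $\mu_s(I)\le1$. Thus, for every potential tag $x\in I$ of such a period, $I$ is one of the cells $K_d(x)$. It follows that $I$ contributes more than $1/4$ to $\sum_x\pi_xF(x)$. By \eqref{FG}, the expected number of cells in this class is at most $8$ per period.

\emph{Class 3: $|I|\le q$ and $\mu(I)\le1$.} Let $K^*$ be the longest cell that contains $I$, has length at most $q$, and satisfies $\mu(K^*)\le1$. Write $|I|=2^{-e}|K^*|$. The cell $I$ contains tags $x$ and $y$ of actual packets from two periods, where $x$ belongs to the later one. Since $K^*\subseteq K_0(x)$, we have $I=K_d(x)$ for some $d\ge e$.

If $2^{-e}<\pi_x\pi_y$, then $(y,d)$ is counted by $G(x)$. By \eqref{FG}, the expected number of such cells is at most $2$ per period. Otherwise, assign $I$ to the packet $p$ whose tag has the smaller of the two masses. That mass is at least $1/(4\nu(p)^2)$, so $e\le4+4\log_2\nu(p)$. The tag of $p$ determines $K^*$, so at most $5+4\log_2\nu(p)$ cells are assigned to $p$.

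There are at most as many periods as packets. Hence $\E c\le\E\sum_p(h+15+4\log_2\nu(p))$, and $\Lambda\le h\sum_p1$. The first bound of Lemma~\ref{count} also holds with $n$ replaced by the number of packets that arrive, and this gives the claim.
\end{proof}

Part (a) yields a bound on saturation throughput. Let $C$ be the transmission rate, and let $\tau$ bound the duration of a slot, including any handshake and acknowledgment.

\begin{corollary}
Let $\varepsilon=0$ and $\ell_k\le1/2$ for all $k$. Suppose that $n$ packets of average length $\bar L$ are queued at time $0$. The expected fraction of time spent on payload until all are delivered is at least
\[
\frac{\bar L/C}{\bar L/C+\tau\bigl(14+\frac6n\sum_kh_k\bigr)} .
\]
\end{corollary}

\begin{proof}
The fraction is at least $(n\bar L/C)/(n\bar L/C+\tau Z)$, which is convex and decreasing in $Z$. Apply Jensen's inequality and Theorem~\ref{over}(a).
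\end{proof}

For a fixed set of agents, the start-up term vanishes as $n$ grows. The remaining bound depends neither on the number of agents nor on their weights, and no scaling factor has to be tuned to obtain it.

\section{Adaptive Traffic and Deterministic Algorithms}

Theorem~\ref{over}(a) uses both randomization and committed traffic. We now show that neither can simply be dropped, and that the logarithm in Theorem~\ref{over}(b) is necessary. The result allows the agents to have distinct identifiers.

\begin{theorem}\label{lower}
Consider two agents with unit weights and unit maximum packet sizes. Let $R\ge2$ be an integer, and let $0\le\varepsilon<1/(2R+2)$. Suppose that a distributed algorithm, in the sense of our system model, keeps the disparity at most $2(1+\varepsilon)$ with probability one for all traffic. Then for arbitrarily large $n$ there is adaptive traffic of $n$ packets, with one backlog period per agent, for which
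\[
\E Z\ge\frac n7\log_6R .
\]
If the algorithm is deterministic, the traffic can be chosen to be committed.
\end{theorem}

\begin{proof}
Choose an integer $Q\ge3$ such that $\xi=1/Q$ and $\eta=\xi+2\varepsilon$ satisfy $\eta<1/(R+1)$. Put $D(t)=w_1(t)-w_2(t)$. The traffic comes in two batches, and only finitely many choices of lengths occur below. We may therefore fix random numbers of the agents for which the guarantee holds for all these choices. We may also assume that all packets are delivered, since otherwise $Z=\infty$.

\emph{The first batch fixes the range of $D$.} At time $0$, each agent receives $2Q-1$ packets. They have length $1$ for agent 1 and length $1-\xi$ for agent 2. By Lemma~\ref{walk} with $A=Q$ and $B=Q-1$, the values of $D$ during the first $2Q-2$ transmissions span an interval of length at least $2-2\xi$. Let $D_0$ be its midpoint. This interval contains $0$, so $|D_0|\le1+\varepsilon$. For as long as both agents stay backlogged, the guarantee implies
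\begin{equation}\label{pin}
|D(t)-D_0|\le2(1+\varepsilon)-(1-\xi)=1+\eta .
\end{equation}

\emph{The second batch forces comparisons.} It arrives at the end of transmission $2Q-2$, when both queues are still nonempty. Agent 2 first receives four packets of length $(2-\xi-D_0)/4\in(0,1)$. The total length given to agent 1 so far, minus that given to agent 2, is then $D_0$. Let $\Gamma=\{1/(R+1),\dots,R/(R+1)\}$ and $a,b\in\Gamma^m$. For $i=1,\dots,m$, agent 1 receives three packets of lengths $a_i,\,1,\,1-a_i$, and agent 2 receives three of lengths $b_i,\,1,\,1-b_i$. We call the middle packets the $i$th \emph{test packets}.

Suppose that agent 1 sends its $i$th test packet before agent 2 does. At the end of that packet, both agents are backlogged and $D\ge D_0+1+a_i-b_i$. By \eqref{pin}, $a_i-b_i\le\eta$, and so $a_i\le b_i$. In the same way, if agent 2 goes first, then $b_i\le a_i$.

\emph{Counting transcripts.} For each slot from the second arrival to the last delivery, record which agents signal and whether a packet follows. There are six possible records. Suppose that the inputs $(a,a)$ and $(b,b)$ give the same transcript, where $a_i>b_i$ for some $i$. An agent's actions depend only on its own input and on earlier records. By induction on the slots, $(a,b)$ and $(b,a)$ give this transcript too. But agent 2 must send the $i$th test packet first on $(a,b)$, and agent 1 must do so on $(b,a)$. This is a contradiction.

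The $R^m$ inputs $(a,a)$ thus have distinct transcripts. None is a prefix of another, since each ends when the same number of packets has been delivered. By Kraft's inequality, their average length is at least $m\log_6R$. Averaging over the random numbers of the agents, some fixed $a$ gives $\E Z\ge m\log_6R$. Finally, $n=4Q+2+6m\le7m$ for large $m$.

If the algorithm is deterministic, $D_0$ can be computed in advance. All lengths are then determined at time $0$.
\end{proof}

Together with Theorem~\ref{over}(b), this shows that the best amortized overhead against adaptive traffic is $\Theta(\log(1/\varepsilon))$ slots per packet as $\varepsilon\to0$, apart from start-up costs. For $\varepsilon=0$, the integer $R$ is arbitrary. Hence no deterministic algorithm in this model attains the optimal disparity with bounded overhead per packet, even for committed traffic.

\section{Conclusion}

Idle, success and collision feedback is enough to attain the service disparity $\ell_k+\ell_j$, and no non-preemptive scheduler can guarantee less. For committed traffic, random start tags achieve this with constant expected overhead per packet, plus a start-up cost per backlog period. For adaptive traffic, coming within a factor $1+\varepsilon$ costs $\Theta(\log(1/\varepsilon))$ slots per packet, where DSCFQ pays on the order of $1/\varepsilon$.

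Our analysis assumes that all agents follow the slot outcomes without error and compute their tags exactly. We have not optimized the constant $14$ or run simulations, so we make no claim that RSFQ exceeds the simulated throughput of DSCFQ. It remains open whether the start-up cost can be reduced, and whether the logarithmic terms in Theorem~\ref{over}(c) are necessary.

\end{document}
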